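# Interaction screening in linear time for high-dimensional quadratic classification, and its statistical price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the interactions in a sparse quadratic discriminant rule can be found in time linear in the number of features $p$, when heredity fails and both precision matrices are unknown and dense. We give a procedure that costs $O(n^2p)$ operations and applies the innovated transform without estimating a precision matrix. Fix any well-conditioned covariance structure and any interaction pattern on $q$ variables, and average over one scalar, the overall strength of the interactions. The excess misclassification rate is then at most of order $(q^2\log p/n)^{1/4}$, the square root of the bound obtained by examining all pairs. We prove that no classifier running in nearly linear time has a better rate, and that the averaging cannot be dropped, unless the light bulb problem can be solved in nearly linear time. Matching bounds are also obtained for estimating the interactions and for recovering the interaction variables exactly.

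## 1. Introduction

Two populations can differ in how their features vary together even when no single feature separates them. Quadratic discriminant analysis (QDA) captures such differences through interaction terms. With $p$ features there are about $p^2/2$ candidates, and in genomic studies one pass over them can be far more expensive than reading the data. Interaction screening aims to avoid that pass.

Much is known when computation is unrestricted. Zhao, Cai and Li [24] estimated the difference of two precision matrices directly, and Jiang, Wang and Leng [11] and Cai and Zhang [5] built classifiers on this idea. With $s$ interactions, [5] obtains squared Frobenius error of order $s\log p/n$ and a nearly minimax classifier. These methods all work with every entry of the sample covariance matrices.

Fan, Kong, Li and Zheng [7] proposed innovated interaction screening (IIS). They showed that $p$ variance comparisons identify the interaction variables once the data are multiplied by the precision matrices. Those matrices must be sparse and must first be estimated, so the quadratic cost returns. Their discussion identifies this bottleneck and leaves a scalable version to future work.

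Existing fast methods need further assumptions or remain superlinear. The stepwise procedures of Jiang and Liu [10] and Li and Liu [15] assume that the relevant variables are detectable one after another. The sketching method of [23] relies on a bound for the Frobenius norm of the whole empirical gradient. The xyz algorithm [19] has an exponent that approaches 2 as the signal weakens. Fast correlation search [20, 14, 1], recently applied to other sparse problems [8], has exponent at least $4/3$ in its known forms.

A small example shows what can be hoped for. Suppose that the classes differ only in $(Z_1,Z_2)$, whose precision matrices are

$$
\frac1{1-a^2}\begin{pmatrix}1&-a\\-a&1\end{pmatrix}
\quad\text{and}\quad
\frac1{1-a^2}\begin{pmatrix}1&(2t-1)a\\(2t-1)a&1\end{pmatrix}.
$$

The Bayes rule contains only the term $Z_1Z_2$, with coefficient proportional to $t$. The variance of $Z_1$ differs between the classes for every $t>0$ except $t=1$. At $t=1$, we must find one correlated pair among otherwise independent features. This is the light bulb problem of L. Valiant [21], for which no nearly linear algorithm is known.

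We show that this picture holds for every well-conditioned covariance structure: with $q$ interaction variables, at most $q$ strengths are exceptional. Averaging over the strength gives the following rates, where $\tau=\sqrt{\log p/n}$ and $\theta$ is the smallest norm of a nonzero row of the interaction matrix.

| | All pairs (upper bound) | Time linear in $p$ (matching bounds) |
|---|---|---|
| Excess misclassification rate | $q\tau$ | $\sqrt{q\tau}$ |
| Squared Frobenius error | $q^2\tau^2$ | $q\tau$ |
| Sample size for exact recovery | $q^2\theta^{-2}\log p$ | $q^2\theta^{-4}\log p$ |

Our contributions are threefold. First, we give a procedure linear in $p$ that needs no heredity, stepwise detectability, sparsity of the precision matrices or sample splitting. Second, we prove an identity that limits how much interaction can remain hidden behind equal marginal variances. Third, we show that improving the order of any entry in the last column is as hard as the light bulb problem, even for classifiers of arbitrary form. The upper bounds are unconditional. The lower bounds are reductions, and they give optimality under the hypothesis that the light bulb problem needs superlinear time.

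Averaging over a perturbation is the idea of smoothed analysis [18, 13]. The closest earlier use is by Shanmugam et al. [16], who showed that marginal tests succeed in quadratic logistic regression with generic coefficients and independent, finitely supported covariates. Here the features have dense unknown dependence and only one scalar is perturbed. Starting from a diagonal statistic and then enlarging the selected set has a precedent in sparse principal component analysis [12, 3]. The use of reductions for statistical lower bounds follows [2].

Section 2 presents the model and the identity. Sections 3 and 4 treat screening and classification, and Section 5 gives the lower bounds. Section 6 contains a discussion, and Section 7 the proofs.

## 2. Model setting and motivation

The two classes have equal prior probabilities. Class $k$ has mean $\mu_k$, covariance $\Sigma_k$ and precision matrix $\Omega_k=\Sigma_k^{-1}$. For Gaussian classes, the Bayes rule assigns $z$ to class 1 when the log likelihood ratio

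$$
Q(z)=\tfrac12(z-\mu_2)^T\Omega(z-\mu_2)+\delta^T(z-\mu_2)+\zeta
$$

is positive. Here $\Omega=\Omega_2-\Omega_1$, $\delta=\Omega_1(\mu_1-\mu_2)$ and $\zeta$ is a constant. As in [7], the set $\mathcal I$ of interaction variables indexes the nonzero rows of $\Omega$.

Let $M=\Sigma_1-\Sigma_2$. The identity $M=\Sigma_1\Omega\Sigma_2$, which underlies [24], gives

$$
\Sigma_1b_j=Me_j,\qquad b_j:=\Omega\Sigma_2e_j,\qquad \operatorname{supp}(b_j)\subset\mathcal I. \tag{1}
$$

Thus $b_j$ is the innovated transform of the $j$th column of $M$. It is sparse however dense $\Omega_1$ may be, so one sparse regression estimates it, as for the discriminant direction in [4]. Each regression has cost linear in $p$, but we can afford only a few.

We choose the columns by the marginal variance differences $M_{jj}$. These alone do not identify $\mathcal I$. For example, if $\Sigma_1$ is a $2\times2$ correlation matrix with correlation $a\ne0$ and $\Omega$ is a multiple of $(1,-a)^T(1,-a)$, then $2\in\mathcal I$ but $M_{22}=0$ at every strength. Variable 2 does, however, appear in $b_1$. What matters is the size of the columns that we overlook:

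$$
h(x)=\sum_{j\in\mathcal I}\|b_j\|_2^2\,1\{|M_{jj}|\le x\}.
$$

To study this quantity, fix the means, $\Omega_1$ and a symmetric matrix $\Gamma$, and let

$$
\Omega_2=\Omega_1+t\Gamma,\qquad 0<t\le1. \tag{2}
$$

Changing $t$ rescales all interactions by one factor and creates no new term in the Bayes rule. Write $M(t)$, $b_j(t)$ and $h_t$ for the corresponding quantities. The key identity is

$$
\frac{d}{dt}\,\frac{M_{jj}(t)}{t}=-\frac{b_j(t)^T\Sigma_1b_j(t)}{t^2}. \tag{3}
$$

Its right side has a fixed sign, as does the quadratic term $\Omega\Sigma_2\Omega$ that drives IIS. A large column can therefore stay hidden only for a short range of strengths.

**Proposition 1.** *Suppose that $\Gamma$ has at most $q$ nonzero rows and that the eigenvalues of $\Omega_1$ and $\Omega_1+\Gamma$ lie in $[\kappa^{-1},\kappa]$. Then (3) holds, and:*

*(a) $\int_0^1h_t(x)\,dt\le4\kappa qx$ for every $x>0$.*

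*(b) For each $j\in\mathcal I$ there is a $t_j\in[0,1]$ such that $|M_{jj}(t)|\ge\kappa^{-9}|t-t_j|\,\|b_j(t)\|_2^2$ for all $t\in(0,1]$.*

Part (a) resembles Wegner's averaging estimate for random operators [22].

## 3. Sampling property of seeded innovated screening

### 3.1. Technical assumptions

We observe $n$ independent vectors from each class, with $3\le n\le p$. Let $\hat\mu_k$ and $\hat\Sigma_k$ be the sample means and covariances, and put $\hat M=\hat\Sigma_1-\hat\Sigma_2$. These matrices are never formed. Their diagonals, or their products with one vector, cost $O(np)$ operations. Fix a constant $\kappa\ge2$.

**Condition 1 (Sub-Gaussian tails).** An observation $z$ from class $k$ satisfies $P\{|v^T(z-\mu_k)|>x\}\le2e^{-x^2/(2\kappa)}$ for all unit vectors $v$ and all $x>0$.

**Condition 2 (Eigenvalues).** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[\kappa^{-1},\kappa]$.

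**Condition 3 (Sparse Bayes rule).** $|\mathcal I|\le q$, $\|\delta\|_0\le q$ and $\|\delta\|_2\le\kappa$.

No relation between $\mathcal I$ and the support of $\delta$ is assumed. In the upper bounds, $C,c,c_0,L$ and $L_1$ are positive constants depending only on $\kappa$.

### 3.2. The procedure

All regressions use iterative hard thresholding with an enlarged support [9, 17]. Put $K=4\kappa^2$ and $s'=s+\lceil4K^4s\rceil$. Define $\mathrm{HT}(G,y,s)$ by starting from $x=0$ and repeating

$$
x\leftarrow H_{s'}\{x+K^{-1}(y-Gx)\}
$$

$\lceil2K^2\log n\rceil$ times, where $H_{s'}$ keeps the $s'$ coordinates of largest magnitude. Let $\varepsilon=L_1\sqrt q\,\tau$.

1. **Seeding.** Set $\mathcal T=\{j:|\hat M_{jj}|>2L\tau\}$ and $\mathcal U=\mathcal T$.
2. **Innovation.** For each $i\in\mathcal U$, compute $\hat b_i=\mathrm{HT}(\hat\Sigma_1,\hat Me_i,q)$.
3. **Growth.** While some $j\notin\mathcal U$ has $\sum_{i\in\mathcal U}(e_j^T\hat b_i)^2>2\varepsilon^2$, add $j$ to $\mathcal U$ and compute $\hat b_j$.

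If $|\mathcal U|$ ever exceeds $n/\log p$, stop and return the empty set. Each regression costs $O(np\log n)$, so the total cost is $O(n^2p)$.

### 3.3. Screening guarantee

For any set $\mathcal U$, let $\ell(\mathcal U)=\sum_{j\notin\mathcal U}\|\Omega e_j\|_2^2$ measure the interactions that it loses.

**Theorem 1.** *Assume Conditions 1–3 and $q\tau\le c_0$. With probability at least $1-Cp^{-2}$, the output satisfies $|\mathcal U|\le Cq/\tau$ and*

$$
\ell(\mathcal U)\le Cq^2\tau^2+\kappa^2\sum_{j\in\mathcal I\setminus\mathcal U}\|b_j\|_2^2\,1\{|M_{jj}|\le3L\tau\}. \tag{4}
$$

*In particular, $\ell(\mathcal U)\le Cq^2\tau^2+\kappa^2h(3L\tau)$.*

**Corollary 1.** *Suppose also that every $j\in\mathcal I$ has $\|\Omega e_j\|_2\ge\theta$ and $|M_{jj}|\ge d\|b_j\|_2^2$. If*

$$
n\ge C(q^2\theta^{-2}+d^{-2}\theta^{-4})\log p,
$$

*then $\mathcal I\subset\mathcal U$ with probability at least $1-Cp^{-2}$.*

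By Proposition 1(b), the second hypothesis holds whenever $t$ is at distance at least $\kappa^9d$ from the points $t_j$. It also holds with $d=\kappa^{-3}$ whenever $\Omega$ is semidefinite, as in simulation models 1–4 of [7]. In that case $M$ is semidefinite, so $\|b_j\|_2^2\le\kappa^2\|Me_j\|_2^2\le\kappa^3|M_{jj}|$.

## 4. Post-screening variable selection

Given a set $\mathcal U$, let $G_{\mathcal U}$ be the linear map $X\mapsto\hat\Sigma_{1,\mathcal U\mathcal U}X\hat\Sigma_{2,\mathcal U\mathcal U}$, with matrices regarded as vectors. Define $\hat\Omega$ by computing $\mathrm{HT}(G_{\mathcal U},\hat M_{\mathcal U\mathcal U},q^2)$, symmetrizing, and padding with zeros. Put

$$
\hat\delta=\mathrm{HT}(\hat\Sigma_1,\hat\mu_1-\hat\mu_2,q),\qquad
\hat Q(z)=\tfrac12(z-\hat\mu_2)^T\hat\Omega(z-\hat\mu_2)+\hat\delta^Tz+\hat\zeta,
$$

where $\hat\zeta$ minimizes the training error. For the screened set, this stage also costs $O(n^2p)$.

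### 4.1. Oracle inequalities

Let $R$ be the Bayes error, and let $R_n$ be the misclassification rate of the fitted rule given the training data.

**Theorem 2.** *Assume Conditions 1–3 and $q\tau\le c_0$. With probability at least $1-Cp^{-2}$, simultaneously for all sets $\mathcal U$,*

$$
\|\hat\Omega-\Omega\|_F\le C\{q\tau+\ell(\mathcal U)^{1/2}\}.
$$

*If the classes are Gaussian, the same bound holds for $R_n-R$.*

No margin condition is needed, and the conditional class probabilities may approach 0 and 1. Taking $\mathcal U=\{1,\dots,p\}$ gives the all-pairs column of the table.

### 4.2. Rates in linear time

Let $\mathcal P(q)$ consist of all $(\mu_1,\mu_2,\Omega_1,\Gamma)$ that satisfy the hypotheses of Proposition 1 and the bounds on $\delta$ in Condition 3. For $0<\theta\le1$, let $\mathcal P(q,\theta)$ be the subset on which each nonzero row of $\Gamma$ has norm at least $\theta$.

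Fix $\sigma\in(0,1/2]$. Write $\bar E$ and $\bar P$ for expectation and probability when $t$ is uniform on $[1-\sigma,1]$ and the data follow the Gaussian model (2). The procedure is told neither $t$ nor $\sigma$. Define

$$
\psi=\frac q\sigma\sqrt{\frac{\log p}{n}},\qquad
\hat{\mathcal I}=\{j:\|\hat\Omega e_j\|_2>\theta/4\}.
$$

When $q\tau>c_0$, the procedure returns zero estimates.

**Theorem 3.** *The two-stage procedure uses $O(n^2p)$ operations and satisfies*

$$
\begin{aligned}
\sup_{\mathcal P(q)}\bar E(R_n-R)&\le C\min(1,\sqrt\psi),\\
\sup_{\mathcal P(q)}\bar E\min(1,\|\hat\Omega-\Omega\|_F^2)&\le C\min(1,\psi),\\
\sup_{\mathcal P(q,\theta)}\bar P(\hat{\mathcal I}\ne\mathcal I)&\le C\min(1,\psi/\theta^2).
\end{aligned}
$$

## 5. Optimality among fast procedures

In the light bulb problem, an observation is a vector in $\{-1,1\}^N$. Its coordinates are uniform and independent, except that one unknown pair has correlation $\rho$. An algorithm may draw independent observations at cost $N$ each, and must return the pair with probability at least $2/3$. For both this problem and ours, real arithmetic, elementary functions, and uniform or normal random draws have unit cost.

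Let $\lambda_*$ be the infimum of the exponents $\alpha$ such that, for every fixed $\rho\in(0,1)$, the problem can be solved in time $O(N^\alpha)$. It is known that $1\le\lambda_*\le2\omega/3<1.59$, where $\omega$ is the exponent of matrix multiplication [14]. Whether the exponent can be lowered to 1 is posed as an open question in [14].

A procedure *has exponent $\alpha$* if it always stops within $O(p^\alpha)$ operations. An estimator must list its nonzero entries. A classifier may have any form, and may spend $O(p^\alpha)$ operations on training and on each prediction.

**Theorem 4.** *Suppose that $1<\alpha<\lambda_*$. There is a $c=c(\alpha)>0$ with the following property. Let $n,q,\sigma,\theta$ be functions of $p$, computable in time $O(p)$, with*

$$
2\le q\le n\le p^c,\qquad0<\sigma\le1/2,\qquad0<\theta\le c.
$$

*Every classifier, estimator and screening rule with exponent $\alpha$ satisfies the corresponding inequality below for infinitely many $p$:*

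$$
\sup_{\mathcal P(q)}\bar E(R_n-R)\ge c\min(1,\sqrt\psi), \tag{5}
$$

$$
\sup_{\mathcal P(q)}\bar E\min(1,\|\hat\Omega-\Omega\|_F^2)\ge c\min(1,\psi), \tag{6}
$$

$$
\sup_{\mathcal P(q,\theta)}\bar P\big(\mathcal I\not\subset\hat{\mathcal I}\ \text{ or }\ |\hat{\mathcal I}|>\sqrt p\big)\ge c\min(1,\psi/\theta^2). \tag{7}
$$

We may take $2c\le\alpha-1$, so that our procedure has exponent $\alpha$. Hence, if $\lambda_*>1$, Theorem 3 is optimal in this range in all of $n,p,q,\sigma$ and $\theta$, including the logarithm.

Two consequences are worth noting. First, if $\sigma\le q\tau$, the right side of (5) is a constant. No fast classifier is therefore uniformly consistent without averaging over the strength. Second, the hard instances have only $s=\lfloor q/2\rfloor$ interactions. Fast procedures need $n\gg s^2\log p$ to estimate them, whereas $n\gg s\log p$ suffices when all pairs are examined [5, Theorem 4.1].

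## 6. Discussion

The innovated transform can be applied to a few columns of the covariance difference, and marginal variances are enough to choose those columns. The resulting accuracy is the best available in nearly linear time, unless the light bulb problem is equally easy.

A third, ordered class removes the exceptional strengths. Suppose that samples are available at $t=0$, $1/2$ and $1$, and take seeds from both comparisons with $t=0$. One of $1/2$ and $1$ is at distance at least $1/4$ from $t_j$, and the proof of Proposition 1 shows that $\|b_j(1/2)\|_2\asymp\|b_j(1)\|_2$. Each term of the sum in (4) is then $O(\tau)$, without averaging.

Our tuning uses $\kappa$ and an upper bound $q$, and exact recovery also uses $\theta$. Pervasive factors, which can make almost every feature a seed, are excluded by Condition 2. The optimal risk for running times between $p^{\lambda_*}$ and $p^2$ is not determined here.

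## 7. Proofs of main theorems

### 7.1. Lemmas

Let $B=\Omega\Sigma_2$ be the matrix with columns $b_j$. Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Condition 2 gives $\|\Omega\|\le\kappa$, $\|M\|\le\kappa$ and $\|B\|\le\kappa^2$.

**Lemma 1.** *Assume Conditions 1–3 and $q\tau\le c_0$. With probability at least $1-Cp^{-2}$:*

*(i) every entry of each of the following is at most $L\tau$ in absolute value:*

$$
\hat M-M,\quad \hat M-\hat\Sigma_1B,\quad \hat M-\hat\Sigma_1\Omega\hat\Sigma_2,\quad \hat\mu_2-\mu_2,\quad \hat\mu_1-\hat\mu_2-\hat\Sigma_1\delta;
$$

*(ii) every principal submatrix of $\hat\Sigma_1$ or $\hat\Sigma_2$ of order at most $\tau^{-2}/L$ has its eigenvalues in $[(2\kappa)^{-1},2\kappa]$.*

*Proof.* Put $E_k=\hat\Sigma_k-\Sigma_k$. For fixed unit vectors $u,v$ and $0<x\le1$, Bernstein's inequality and the sub-Gaussian bound for a sample mean give

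$$
P(|u^TE_kv|>x)+P(|u^T(\hat\mu_k-\mu_k)|>x)\le Ce^{-cnx^2}. \tag{8}
$$

By a union bound, all entries of $E_k$, $E_1B$, $\Sigma_1\Omega E_2$, $E_1\delta$ and $\hat\mu_k-\mu_k$ are at most $C\tau$. Now

$$
\begin{aligned}
\hat M-\hat\Sigma_1B&=E_1-E_2-E_1B,\\
\hat M-\hat\Sigma_1\Omega\hat\Sigma_2&=(\hat M-\hat\Sigma_1B)-\Sigma_1\Omega E_2-E_1\Omega E_2.
\end{aligned}
$$

Since $\Omega$ is supported on $\mathcal I\times\mathcal I$, we have $\|E_1\Omega E_2\|_{\max}\le Cq\tau^2\le C\tau$. Together with $\Sigma_1\delta=\mu_1-\mu_2$, this proves (i).

For (ii), take a $1/4$-net of the unit sphere in each coordinate subspace of dimension $m=\lfloor\tau^{-2}/L\rfloor$. These nets contain at most $(9p)^m$ vectors in total. By (8) with $x=1/(4\kappa)$, all the corresponding submatrices of $E_k$ have norm at most $1/(2\kappa)$, except with probability $C(9p)^me^{-cn}$. This is at most $Cp^{-2}$ when $L$ is large and $c_0$ is small. ∎

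The next lemma is a standard property of hard thresholding [9, 17].

**Lemma 2.** *Let $G$ be symmetric, and suppose that its principal submatrices of order at most $3s'$ have eigenvalues in $[K^{-1},K]$. For every $s$-sparse $b$,*

$$
\|\mathrm{HT}(G,y,s)-b\|_2\le\|b\|_2/n+4K\xi,\qquad \xi=\max_{|J|\le3s'}\|(y-Gb)_J\|_2.
$$

*Proof.* Let $x$ be an iterate and put $w=x+K^{-1}(y-Gx)$. Let $A$ be the set kept by $H_{s'}$, and let $S=\operatorname{supp}(b)$. Then

$$
H_{s'}w-b=(w-b)_{A\cup S}-w_{S\setminus A}.
$$

If $S\setminus A$ is nonempty, then $|A\setminus S|\ge s'-s$. On $A\setminus S$, the entries of $w=w-b$ dominate those of $w_{S\setminus A}$ in magnitude. Hence

$$
\|w_{S\setminus A}\|_2\le\sqrt{s/(s'-s)}\,\|(w-b)_A\|_2\le(2K^2)^{-1}\|(w-b)_A\|_2.
$$

For $J=A\cup S\cup\operatorname{supp}(x)$, the eigenvalue assumption gives

$$
\|(w-b)_J\|_2\le(1-K^{-2})\|x-b\|_2+\xi/K.
$$

The new error is thus at most $\{1-(2K^2)^{-1}\}\|x-b\|_2+2\xi/K$. Iterating proves the claim. ∎

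**Lemma 3.** *Let $0\le\varrho\le\rho/4$. From $A$ light bulb observations, one can generate in time $O(AN)$ a vector whose law is within $CA^{-1/2}$ in total variation of the following Gaussian law: mean zero, unit variances, correlation $\varrho$ on the unknown pair, and no other correlation.*

*Proof.* Let $x^{(1)},\dots,x^{(A)}$ be the observations. Take independent standard normal variables $g_{lj}$ and $\xi_j$, put $\beta^2=\pi\varrho/(2\rho)<1/2$, and return

$$
\beta A^{-1/2}\sum_{l=1}^Ax_j^{(l)}|g_{lj}|+\sqrt{1-\beta^2}\,\xi_j,\qquad j=1,\dots,N.
$$

Outside the unknown pair, these coordinates are exactly independent standard normal variables, independent of the pair. On the pair, the summands $x_j^{(l)}|g_{lj}|$ have unit variances, correlation $2\rho/\pi$ and bounded third moments.

For any Borel set $F\subset\mathbb R^2$, the function $u\mapsto P(\beta u+\sqrt{1-\beta^2}\,\xi\in F)$ has third derivatives bounded by an absolute constant. Replace the $A$ summands one at a time by Gaussian vectors with the same covariance. By Taylor's formula, each replacement changes the probability of $F$ by at most $CA^{-3/2}$. ∎

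### 7.2. Proof of Proposition 1

Put $W=\Sigma_1^{1/2}\Gamma\Sigma_1^{1/2}$ and $u=\Sigma_1^{1/2}e_j$. Then $\Sigma_2(t)=\Sigma_1^{1/2}(I+tW)^{-1}\Sigma_1^{1/2}$, and so

$$
g(t):=\frac{M_{jj}(t)}t=u^TW(I+tW)^{-1}u,\qquad
\Sigma_1^{1/2}b_j(t)=tW(I+tW)^{-1}u.
$$

The function $g$ extends smoothly to $t=0$, and $g'(t)=-\|W(I+tW)^{-1}u\|_2^2$. This is (3). In particular, $g$ is nonincreasing and $\|b_j(t)\|_2^2\le\kappa t^2|g'(t)|$.

For (a), note that $t^2\,1\{t|g|\le x\}\le\min(1,x^2/g^2)$ when $t\le1$. The substitution $y=g(t)$ yields

$$
\int_0^1\|b_j(t)\|_2^2\,1\{|M_{jj}(t)|\le x\}\,dt\le\kappa\int_{\mathbb R}\min(1,x^2/y^2)\,dy=4\kappa x.
$$

Summing over $j\in\mathcal I$ proves (a).

For (b), let $t_j$ minimize $|g|$ on $[0,1]$. Either $g(t_j)=0$ or $g$ has constant sign, and in both cases $|g(t)|\ge|g(t)-g(t_j)|$. The eigenvalues of $I+tW$ lie in $[\kappa^{-2},\kappa^2]$, so $|g'|$ varies by a factor of at most $\kappa^8$ on $[0,1]$. Therefore

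$$
|M_{jj}(t)|=t|g(t)|\ge\kappa^{-8}|t-t_j|\,t|g'(t)|\ge\kappa^{-9}|t-t_j|\,\|b_j(t)\|_2^2.\qquad∎
$$

### 7.3. Proofs of Theorem 1 and Corollary 1

Work on the event of Lemma 1. For small $c_0$, part (ii) allows us to apply Lemma 2 with $G=\hat\Sigma_1$ and $s=q$. By (1) and part (i), a suitable choice of $L_1$ gives

$$
\|\hat b_i-b_i\|_2\le\varepsilon\qquad\text{for every }i. \tag{9}
$$

We first bound the size of $\mathcal U$. Every seed has $|M_{jj}|>L\tau$. The sum $\sum_j|M_{jj}|$ is at most the nuclear norm of $M$, which is at most $\kappa q$ because $M$ has rank at most $q$. Thus $|\mathcal T|\le\kappa q/(L\tau)$.

At any stage, let $\mathcal F=\mathcal U\setminus(\mathcal T\cup\mathcal I)$. The rows of $B$ indexed by $\mathcal F$ vanish, and the sums in the growth step never decrease. By (9),

$$
2\varepsilon^2|\mathcal F|\le\sum_{i\in\mathcal U}\sum_{j\in\mathcal F}(e_j^T\hat b_i)^2\le\varepsilon^2|\mathcal U|.
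$$

It follows that $|\mathcal U|\le2(|\mathcal T|+q)\le Cq/\tau$. For small $c_0$ this is below $n/\log p$, so the procedure is never stopped early.

Now let $\mathcal H=\mathcal I\setminus\mathcal U$ at termination. Since $B_{\mathcal H\mathcal I}=\Omega_{\mathcal H\mathcal I}\Sigma_{2,\mathcal I\mathcal I}$,

$$
\ell(\mathcal U)=\|\Omega_{\mathcal H\mathcal I}\|_F^2\le\kappa^2\|B_{\mathcal H\mathcal I}\|_F^2.
$$

By the termination rule and (9), the columns in $\mathcal I\cap\mathcal U$ contribute to $\|B_{\mathcal H\mathcal I}\|_F^2$ at most

$$
2\sum_{j\in\mathcal H}\sum_{i\in\mathcal U}(e_j^T\hat b_i)^2+2\sum_{i\in\mathcal I\cap\mathcal U}\|\hat b_i-b_i\|_2^2\le6q\varepsilon^2.
$$

A column $i\in\mathcal H$ contributes at most $\|b_i\|_2^2$. It is not a seed, so $|M_{ii}|\le3L\tau$. This proves (4).

Under the hypotheses of Corollary 1, (4) gives $|\mathcal H|\theta^2\le Cq^2\tau^2+C|\mathcal H|\tau/d$. At the stated sample size this is impossible unless $\mathcal H$ is empty. ∎

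### 7.4. Proof of Theorem 2

Work again on the event of Lemma 1. Let $\Omega^{\mathcal U}$ agree with $\Omega$ on $\mathcal U\times\mathcal U$ and vanish elsewhere. It has at most $q^2$ nonzero entries, and $\|\Omega-\Omega^{\mathcal U}\|_F^2\le2\ell(\mathcal U)$.

Take $s=q^2$. Any set $J$ of at most $3s'$ matrix positions lies in $V\times V$ for some $V\supset\mathcal I$ with $|V|\le Cq^2\le\tau^{-2}/L$. The corresponding principal submatrix of $G_{\mathcal U}$ is also one of $\hat\Sigma_{2,VV}\otimes\hat\Sigma_{1,VV}$, so its eigenvalues lie in $[K^{-1},K]$. The residual in Lemma 2 is the $\mathcal U\times\mathcal U$ block of

$$
(\hat M-\hat\Sigma_1\Omega\hat\Sigma_2)+\hat\Sigma_1(\Omega-\Omega^{\mathcal U})\hat\Sigma_2.
$$

On $J$, the first term has norm at most $Cq\tau$, and the second at most $K\|\Omega-\Omega^{\mathcal U}\|_F$. Lemma 2 gives the bound on $\Delta=\hat\Omega-\Omega$, since $\|\Omega\|_F\le\kappa\sqrt q$ and symmetrization cannot increase the error. The same lemma gives $\|\hat\delta-\delta\|_2\le C\sqrt q\,\tau$.

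Suppose now that the classes are Gaussian, and condition on the training data. Let $\tilde Q$ be $\hat Q$ with its intercept chosen so that $Y=\tilde Q(z)-Q(z)$ has mean zero in class 2. With $w=z-\mu_2$,

$$
Y=\tfrac12\{w^T\Delta w-\operatorname{tr}(\Delta\Sigma_2)\}+u^Tw,\qquad
u=\hat\delta-\delta-(\Omega+\Delta)(\hat\mu_2-\mu_2).
$$

The matrices $\Omega$ and $\Delta$ have at most $q$ and $Cq^2$ nonzero columns, respectively. Hence $\|u\|_2\le C(q\tau+\|\Delta\|_F)$, and the standard deviation $\nu$ of $Y$ obeys the same bound.

Wherever $\tilde Q$ and $Q$ classify differently, $|Q|\le|Y|$. Writing $E_2$ for expectation in class 2, the excess error of $\tilde Q$ is therefore

$$
\tfrac12E_2\big[|e^Q-1|\,1\{\text{the rules differ}\}\big]\le\tfrac12E_2(e^{|Y|}-1).
$$

Gaussian hypercontractivity for quadratic polynomials gives $E_2|Y|^l\le(l\nu)^l$ for integers $l\ge1$. The right side is thus at most $\frac12\sum_{l\ge1}(e\nu)^l\le e\nu$ when $e\nu\le1/2$. Otherwise the excess error is trivially at most $2e\nu$.

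It remains to account for the fitted intercept. Both $\hat Q$ and $\tilde Q$ are quadratic polynomials with at most $Cq^2$ monomials. By Sauer's lemma and a union over supports, such polynomials produce at most $\exp(Cq^2\log p)$ sign patterns on $n\le p$ points. The Vapnik–Chervonenkis inequality, applied in each class, shows that their training and true errors differ uniformly by at most $Cq\tau$, with probability at least $1-Cp^{-2}$. The training error of $\hat Q$ is no larger than that of $\tilde Q$, which completes the proof. ∎

### 7.5. Proof of Theorem 3

The bounds are trivial if $q\tau>c_0$. Otherwise Conditions 1–3 hold for every $t$. By Theorems 1 and 2, with probability at least $1-Cp^{-2}$,

$$
\|\hat\Omega-\Omega\|_F^2+(R_n-R)^2\le C\{q^2\tau^2+h_t(3L\tau)\}.
$$

Proposition 1(a) gives $\bar Eh_t(3L\tau)\le12\kappa L\psi$. Also $q^2\tau^2+p^{-2}\le C\psi$. This proves the second bound, and Jensen's inequality gives the first.

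On $\mathcal P(q,\theta)$, the nonzero rows of $\Omega=t\Gamma$ have norm at least $\theta/2$. Thus $\hat{\mathcal I}=\mathcal I$ whenever $\|\hat\Omega-\Omega\|_F<\theta/4$, and Markov's inequality gives the third bound. ∎

### 7.6. Proof of Theorem 4

Choose $\eta>0$ with $\alpha+9\eta<\lambda_*$. Fix a $\rho$ for which the light bulb problem cannot be solved in time $O(N^{\alpha+9\eta})$. We show that a procedure violating one of (5)–(7) for all large $p$ would solve it in that time.

We first symmetrize the procedure by permuting the features uniformly at random before running it. This does not increase its maximal risk, and it makes the procedure equivariant. Put $p=2N$ and $m=\lfloor q/2\rfloor$.

*Step 1: The hard parameters.* Both means are zero. There are $m$ independent blocks of two features, and all other features are independent standard normal. For $0<a\le\rho/12$ and $t_l\in[1/2,1]$, block $l$ has

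$$
\Sigma_1=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad
\Gamma=\frac{2a}{(1-a^2)t_l}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

For $t\in[1/2,1]$, direct inversion gives

$$
\Sigma_2(t)=v\begin{pmatrix}1&-r\\-r&1\end{pmatrix},\qquad
r=a(2t/t_l-1)\in[0,3a],\qquad v=\frac{1-a^2}{1-r^2}.
$$

All eigenvalues lie in $[1/2,2]$, so these parameters belong to $\mathcal P(q)$. Since $|r^2-a^2|\le16a^2|t-t_l|$ and $r\le1/4$,

$$
|v-1|\le18a^2|t-t_l|\le1/16. \tag{10}
$$

*Step 2: One trial.* Choose $t$ and one distinguished block $l$, in a way specified below, so that

$$
a^2|t-t_l|\le c_1\tau,\qquad c_1=\sqrt{\eta/648}. \tag{11}
$$

Generate the first $N$ features by Lemma 3, with correlation $a$ in class 1 and $r$ in class 2. Until Step 6, we treat that sampler as exact. Multiply these features in class 2 by random signs that stay fixed throughout the trial. With probability $1/2$ the unknown pair receives opposite signs, and we condition on this event. The unknown pair then plays the role of block $l$. Among the other $N$ features, simulate the remaining $m-1$ blocks exactly, and fill the rest with independent standard normal variables.

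Let $P'$ be the law of this experiment. Let $P$ be its law when the training data follow the model of Step 1 exactly. The only difference is that the distinguished block has variance 1 in class 2 under $P'$, and variance $v$ under $P$. Conditionally on $t$ and $l$, a Gaussian integral together with (10) and (11) gives

$$
E_{P'}(dP/dP')^2=\{1-(v-1)^2\}^{-n}\le e^{2n(v-1)^2}\le p^\eta.
$$

By the Cauchy–Schwarz inequality, every event $F$ determined by the training data and the auxiliary random choices satisfies

$$
P'(F)\ge p^{-\eta}P(F)^2. \tag{12}
$$

In each of the next three steps, we use the procedure to produce a list of $O(p^\alpha)$ pairs. Under $P'$, the list will contain the unknown pair with probability at least a constant times $n^{-2}p^{-\eta}$.

*Step 3: Screening.* Take $a=\theta/2$, so that the parameters belong to $\mathcal P(q,\theta)$. Let $t_1,\dots,t_m$ be the midpoints of $m$ equal subintervals of $[1-\sigma,1]$, and put $w=\min\{\sigma/(2m),c_1\tau/a^2\}$. The intervals $[t_l-w,t_l+w]$ do not overlap, and they occupy a fraction

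$$
f_0=2mw/\sigma=\min\{1,8c_1m\tau/(\sigma\theta^2)\}
$$

of $[1-\sigma,1]$. If (7) fails with $c$ small enough, the averaged failure probability is at most $f_0/2$.

Choose $l$ uniformly, and then $t$ uniformly in $[t_l-w,t_l+w]$. Then (11) holds. By equivariance, the failure probability does not depend on where the blocks are placed, so the procedure succeeds with $P$-probability at least $1/2$. When $|\hat{\mathcal I}|\le\sqrt p$, list all pairs within $\hat{\mathcal I}$. By (12), the list contains the unknown pair with $P'$-probability at least $p^{-\eta}/4$.

*Step 4: Estimation.* Set every $t_l=1$, draw $t$ uniformly from $[1-\sigma,1]$, and take

$$
a^2=c_2\min(\tau/\sigma,1/q),
$$

where $c_2\le c_1$ is a small constant. Then (11) holds, the blocks are exchangeable, and $c_2\min(1,\psi)/3\le ma^2\le1$.

Each block contains two entries of $\Omega$ of size at least $a$. If $\hat\Omega$ vanishes on both entries in at least half of the blocks, its truncated loss is at least $ma^2$. If (6) fails with $c\le c_2/6$, this happens with probability at most $1/2$. By exchangeability, the distinguished pair then appears among the nonzero entries of $\hat\Omega$ with $P$-probability at least $1/4$. List these entries and apply (12).

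*Step 5: Classification.* Use the parameters of Step 4. Let $P_1$ and $P_2$ be the class laws, and let $P_2^\circ$ be $P_2$ with every variance rescaled to 1. Theorem 1.1 of [6] states that

$$
\frac1{100}\le\frac{\mathrm{TV}\{N(0,\Sigma),N(0,\Sigma')\}}{\min(1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F)}\le\frac32
$$

for distinct positive definite $\Sigma$ and $\Sigma'$. With (10), this gives, for small $c_2$,

$$
\mathrm{TV}(P_1,P_2)\ge\frac{\sqrt m\,a}{200},\qquad
\mathrm{TV}(P_2,P_2^\circ)\le20\sqrt m\,a^2\le\frac{\sqrt m\,a}{800}.
$$

Let $f(z)$ be the probability that the trained classifier assigns $z$ to class 1, and write $P_kf=\int f\,dP_k$. Then

$$
R_n-R=\tfrac12\{\mathrm{TV}(P_1,P_2)-(P_1f-P_2f)\}.
$$

If (5) fails with $c$ small enough, the averaged excess error is at most $\sqrt m\,a/800$. It follows that

$$
E_P(P_1f-P_2^\circ f)\ge\sqrt m\,a/800. \tag{13}
$$

We use a hybrid argument to isolate one block. Draw $k$ uniformly from $\{0,\dots,m-1\}$. Consider a test point in which the first $k$ simulated blocks follow $P_1$ and the other simulated blocks follow $P_2^\circ$. Let $H^+$, $H^-$ and $H^0$ be its laws when the distinguished pair has unit variances and correlation $a$, $-r$ and $0$, respectively. The trial can sample from all three.

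By exchangeability, the expected value of $f$ at such a point depends only on how many blocks follow $P_1$. Averaging over $k$ therefore telescopes, and (13) yields

$$
E_P(H^+f-H^-f)\ge2\gamma,\qquad\gamma=\frac a{1600\sqrt m}.
$$

Since $H^+f-H^-f\le1$, the event $F=\{H^+f-H^-f\ge\gamma\}$ has $P(F)\ge\gamma$. By (12), $P'(F)\ge\gamma^2p^{-\eta}$. Also $\gamma^{-1}=O(n)$, because $a^2\ge c_2/n$ and $m\le n$.

On $F$, at least one $H\in\{H^+,H^-\}$ satisfies $|Hf-H^0f|\ge\gamma/2$. The trial tries both. Let $\phi(i)$ be the mean of $f$ when a point is drawn from $H$ and its first $i$ coordinates are replaced by independent standard normal variables. If $i_*$ is the smaller index of the unknown pair, then

$$
\phi(i)=Hf\quad(0\le i<i_*),\qquad\phi(i)=H^0f\quad(i_*\le i\le N).
$$

By Hoeffding's inequality, $O(\gamma^{-2}\log N)$ predictions estimate any $\phi(i)$ to within $\gamma/10$, with failure probability at most $1/N$. Comparing with $\phi(N)$, binary search finds $i_*$ with probability $1-o(1)$, using $O(\gamma^{-2}\log^2N)$ predictions. List all pairs that contain an index found in this way.

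*Step 6: Running time.* In each case, run $\lceil n^2p^\eta\log p\rceil$ independent trials. With probability tending to one, some list contains the unknown pair. A further $O(\rho^{-2}\log N)$ light bulb observations ensure, with probability tending to one, that only this pair has empirical correlation above $\rho/2$. Each listed pair can thus be checked in time $O(\log N)$.

If $n\le p^c$ with $c$ small enough, the total numbers of calls to the procedure and to the sampler are at most $p^{2\eta}$ for large $p$. Use Lemma 3 with $A=\lceil p^{6\eta}\rceil$. Replacing the exact sampler changes the law of the whole computation by at most $Cp^{2\eta}A^{-1/2}=o(1)$ in total variation.

The total time is $O(p^{\alpha+2\eta}\log p+p^{1+8\eta})=O(N^{\alpha+9\eta})$. This contradicts the choice of $\rho$. ∎
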